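# Strategyproof-in-expectation cost sharing in the core, within a log log n factor of the best possible

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized cost-sharing mechanism for monotone cost functions on $n$ bidders. It is strategyproof in expectation, its charges lie in the core, and it recovers a $1/\alpha$ fraction of the expected cost, where $\alpha=O(\rho\log\log n)$. Here $1/\rho$ is the fraction that core allocations can guarantee when incentives are ignored. Bidders may have arbitrary utilities over finitely many kinds of service. Either the core or voluntary participation can be made to hold with probability one, and the other then holds in expectation. For totally balanced games ($\rho=1$), the greedy method gives $\alpha=O(\log n)$, and we show that $\Theta(\log\log n)$ is optimal among unweighted VCG-based mechanisms. The main tool is a way of making VCG payments equal to the expected gradient of a prescribed potential. The results concern existence; polynomial running time is not claimed.

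*Keywords:* Cost-sharing; Core; Strategyproof; Totally balanced games; VCG mechanisms; Duality

## 1. Introduction

A provider who divides the cost of a service among its users faces two kinds of defection. A user may misreport her utility, and a group that is charged more than its stand-alone cost may leave. Strategyproofness excludes the first and the core excludes the second. How much of the cost can be recovered when both are required?

The core alone imposes a limit, which is given by a linear program and is closely tied to integrality gaps [4]. We denote this limit by $1/\rho$. Games with $\rho=1$ are called totally balanced. Their cost functions are also known as fractionally subadditive, or XOS [10]. Any loss beyond $\rho$ is due to incentives, and that loss is the subject of this paper.

The classical mechanisms of Moulin and Shenker [20] need cross-monotonic cost shares. These recover the whole cost when it is submodular, but Immorlica et al. [15] showed that they may recover only an $O(1/n)$ fraction for set cover. Devanur, Mihail and Vazirani [5] imposed strategyproofness and the core directly, and used dual fitting to obtain $\alpha=O(\log n)$ for set cover and $\alpha=1.861$ for facility location. Their approach was developed by Mehta et al. [19] and by Bleischwitz et al. [2]. Every monotone subadditive cost is a set cover cost, possibly with exponentially many sets, so the factor $O(\log n)$ applies to all such costs. We know of no better published bound for general totally balanced games, even allowing randomization and unlimited computation. The extensions to several levels of service in Refs. [3,5,19] also assume decreasing marginal utilities.

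We show that, for mechanisms that are strategyproof in expectation, incentives cost at most a factor $O(\log\log n)$ in expected cost recovery. The bound holds for every monotone cost function with finite $\rho$, and for arbitrary utilities over finitely many options. It does not depend on the number of options or on how the cost is represented. It improves on $O(\log n)$ whenever $\rho=o(\log n/\log\log n)$, and the improvement is exponential for constant $\rho$. Survivable network design with arbitrary utilities for connectivity is one such case. We also show that unweighted VCG-based mechanisms, a class that includes ours, must lose $\Omega(\log\log n)$ on some totally balanced set cover games.

The mechanisms of Ref. [5] have advantages that ours lacks. They are deterministic, run in polynomial time on explicit instances, and satisfy the core and voluntary participation together in every outcome. Ours satisfies either one with probability one and the other in expectation. All expectations are over the coins of the mechanism; there is no prior on the bids.

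The closest work in technique is that of Dobzinski and Ovadia [7]. They run VCG with the cost replaced by the potential of Hart and Mas-Colell [14]. Each payment is then *at least* a marginal of the potential, so the cost is covered, but the bidders may be overcharged by a factor $\Omega(n)$. The core needs upper bounds on payments as well. We give each bidder an exponentially distributed clock, and optimize over rules in which a bidder's allocation may depend on every clock except her own. Her VCG payment is then *exactly* the expected derivative of the potential with respect to her clock. It remains to design a potential whose gradient lies in the core and has a large sum.

Several ingredients are borrowed. Optimization over a fixed range of lotteries is from Refs. [6,18], and antithetic sampling is from Ref. [13]. Memoryless perturbations serve other purposes in Refs. [1,17]. Our averaging over scales resembles the telescoping argument of Dütting et al. [8] for prophet inequalities. In related models, Georgiou and Swamy [11] obtain strategyproof cost recovery without a core requirement, and Gollapudi et al. [12] obtain core guarantees on average over a known prior.

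### 1.1. Organization

Section 2 sets up the game. Section 3 proves the payment identity, and Section 4 uses it to construct the mechanism. Section 5 treats submodular costs, and Section 6 proves the lower bound.

## 2. The cost sharing game

Let $N$ be a set of $n$ bidders. Bidder $i$ has a finite set $\mathcal A_i$ of options, including a null option $0$. An allocation is an element $a$ of $\mathcal A=\prod_i\mathcal A_i$. For $S\subseteq N$, the allocation $a_S$ agrees with $a$ on $S$ and is null elsewhere. The *binary* case, $\mathcal A_i=\{0,1\}$, is the basic model of Ref. [5].

The public cost function $C:\mathcal A\to\mathbb R_+$ satisfies $C(0)=0$ and is *monotone*: $C(a_S)\le C(a)$ for all $a$ and $S$. Write $c_i(\sigma)$ for the cost of giving option $\sigma$ to bidder $i$ and nothing to the others. Bidder $i$ has a private utility $u_i:\mathcal A_i\to\mathbb R_+$ with $u_i(0)=0$, and submits a bid $b_i$ of the same form. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$.

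**Definition 1.** A mechanism maps the bids to a random allocation $a^*$ and a random vector of charges $x^*$.

We consider the following requirements, each for all bids.

1. *Strategyproofness in expectation:* bidding $u_i$ maximizes $\mathbb E[u_i(a_i^*)-x_i^*]$, whatever the others bid.
2. *$\alpha$-cost recovery:* $\mathbb E\,x^*(N)\ge\mathbb E\,C(a^*)/\alpha$.
3. *Core:* $x^*(S)\le C(a^*_S)$ for every $S\subseteq N$. The case $S=N$ rules out a surplus.
4. *No positive transfer (NPT):* $x^*\ge0$.
5. *Voluntary participation (VP):* $x_i^*\le b_i(a_i^*)$ for every $i$.
6. *Consumer sovereignty (CS):* bidder $i$ receives option $\sigma$ whenever $b_i(\sigma)$ exceeds her bid for every other option by a large enough margin. The margin must not depend on the other bids.

Requirements 3–6 are meant with probability one. The core or VP holds *in expectation* if its inequalities hold after taking expectations on both sides.

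**Definition 2.** For an allocation $a$ and $w\in\mathbb R_+^N$, let

$$P(a)=\{y\in\mathbb R_+^N:\ y(S)\le C(a_S)\ \ \forall S\subseteq N\},\qquad h_a(w)=\max_{y\in P(a)}y\cdot w,$$

and let $h(a)=h_a(\mathbf 1)$. The *core gap* $\rho$ is the least number $\rho\ge1$ such that $C(a)\le\rho\,h(a)$ for all $a$. We assume it is finite. The *sharing ratio* $k$ is the least number $k\ge2$ such that $\sum_ic_i(a_i)\le k\,C(a)$ for all $a$.

Monotonicity gives $k\le\max(n,2)$. In a set cover game whose sets have at most $d$ elements, $k\le\max(d,2)$.

**Lemma 1.** *For every allocation $a$:*

*(i) $h_a$ is nondecreasing, positively homogeneous and subadditive, and $h_a(e_i)=c_i(a_i)$.*

*(ii) $P(a_S)$ consists of the vectors of $P(a)$ that vanish outside $S$. In particular, $h(a_S)=h_a(\mathbf 1_S)\le C(a_S)$.*

*(iii) If $a_i\in\{a^1_i,\dots,a^m_i\}$ for every $i$, then $h(a)\le\sum_rh(a^r)$.*

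*(iv) $\sum_ic_i(a_i)w_i\le k\,h_a(w)$ for all $w\ge0$.*

**Proof.** The set $P(a)$ is a downward closed polytope in $\mathbb R^N_+$. By monotonicity it contains $c_i(a_i)e_i$, which gives (i). If $y$ vanishes outside $S$, the constraint for a set $X$ follows from the constraint for $X\cap S$, which gives (ii).

For (iii), partition $N$ into sets $S_r$ on which $a$ agrees with $a^r$. Then $h(a)\le\sum_rh_a(\mathbf 1_{S_r})=\sum_rh(a^r_{S_r})\le\sum_rh(a^r)$. For (iv), the definition of $k$, applied to each $a_S$, shows that $(c_i(a_i)/k)_{i\in N}\in P(a)$. □

**Lemma 2.** *If a mechanism satisfies $\alpha$-cost recovery with $\alpha\ge1$, NPT and CS, and satisfies VP and the core in expectation, then $\alpha\ge\rho$.*

**Proof.** Fix $a$ and let $S=\{i:a_i\ne0\}$. Let each $i\in S$ bid a large amount for $a_i$, and let all other bids be zero. Then $a^*_S=a$, so $C(a^*)\ge C(a)$. The expected charges vanish outside $S$ and lie in $P(a)$. Hence $h(a)\ge C(a)/\alpha$. □

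## 3. Charging the gradient of a potential

Let $t=(t_i)_{i\in N}$ be independent exponential variables of mean 1. We call them *clocks*.

**Definition 3.** A *potential* is a function $\Lambda:\mathcal A\times\mathbb R_+^N\to\mathbb R_+$ such that, for every $i$:

1. $0\le\Lambda(a,t+\delta e_i)-\Lambda(a,t)\le c_i(a_i)\,\delta$ for all $\delta\ge0$.
2. When $t_i=0$, the value $\Lambda(a,t)$ does not depend on $a_i$. We denote it by $\Lambda_{-i}(a_{-i},t_{-i})$.

For each $a$, the function $\Lambda(a,\cdot)$ is Lipschitz, so its gradient $\nabla\Lambda=(\partial_i\Lambda)_{i\in N}$ exists almost everywhere.

**Definition 4.** A *policy* $\pi$ is a measurable map from clock vectors to distributions on $\mathcal A$. It is *blind* if, for each $i$, the distribution of $a_i$ under $\pi(t)$ agrees almost everywhere with a function of $t_{-i}$.

A policy generates a pair $(a,t)$: draw $t$, and then draw $a$ from $\pi(t)$. Under a blind policy, $a_i$ is independent of $t_i$, although the other coordinates of $a$ need not be. Given the bids, define

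$$\operatorname{val}(\pi)=\mathbb E\Big[\sum_jb_j(a_j)-\Lambda(a,t)\Big],\qquad W=\max_{\pi\text{ blind}}\operatorname{val}(\pi).$$

The maximum is attained. Indeed, the blind policies form a nonempty, bounded, closed, convex subset of the Hilbert space $(L^2)^{\mathcal A}$ over the distribution of the clocks, and $\operatorname{val}$ is a continuous linear functional. Define $W_{-i}$ in the same way for the bidders $N\setminus\{i\}$ and the function $\Lambda_{-i}$.

Fix an optimal blind policy $\pi$, let $(a,t)$ be generated by it, and put

$$B_i=\mathbb E\,b_i(a_i),\qquad p_i=W_{-i}-W+B_i. \tag{1}$$

These are the VCG payments. A mechanism *realizes* $\Lambda$ if, for all bids and all $i$, the option $a_i^*$ has the distribution of $a_i$, and $\mathbb E\,x_i^*=p_i$.

**Lemma 3.** *A mechanism that realizes a potential is strategyproof in expectation and satisfies CS. Moreover, $p_i\le B_i$.*

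**Proof.** The expected profit of bidder $i$ equals the value of the chosen policy at the bids $(u_i,b_{-i})$, minus $W_{-i}$. The second term does not depend on her bid, and bidding $u_i$ maximizes the first.

Giving $i$ the null option and using an optimal policy for the others shows that $W\ge W_{-i}$. So $p_i\le B_i$.

Suppose that $b_i(\sigma)-c_i(\sigma)>b_i(\sigma')$ for all $\sigma'\ne\sigma$. Overwrite $a_i$ with $\sigma$. The policy remains blind, and its value increases by at least

$$\mathbb E\big[(b_i(\sigma)-b_i(a_i)-c_i(\sigma)t_i)\,\mathbf 1\{a_i\ne\sigma\}\big].$$

Since $t_i$ has mean 1 and is independent of $a_i$, this is positive unless $a_i=\sigma$ almost surely. Optimality of $\pi$ now gives CS. □

**Theorem 4 (Payment identity).** *For every potential, all bids and every optimal blind policy,*

$$p_i=\mathbb E\,\partial_i\Lambda(a,t).$$

**Proof.** We compare $\pi$ with two policies obtained by shifting clock $i$ in opposite directions. Let $D=\mathbb E\,\partial_i\Lambda(a,t)$. For $\delta>0$ put

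$$D^+_\delta=\mathbb E\big[\Lambda(a,t+\delta e_i)-\Lambda(a,t)\big],$$

$$D^-_\delta=\mathbb E\big[(\Lambda(a,t)-\Lambda(a,t-\delta e_i))\,\mathbf 1\{t_i>\delta\}\big].$$

The set $\mathcal A$ is finite and $t$ has a density. By bounded convergence, $D_\delta^\pm/\delta\to D$ as $\delta\to0$. Let $Z=\sum_{j\ne i}b_j(a_j)-\Lambda(a,t)$, so that $\mathbb EZ=W-B_i$.

*Lower bound.* The policy $\pi^1(t)=\pi(t+\delta e_i)$ is blind. By memorylessness, it generates the distribution of $(a,t-\delta e_i)$ conditioned on $t_i>\delta$. This conditioning does not affect $a_i$. Hence

$$W\ge\operatorname{val}(\pi^1)=B_i+e^{\delta}\big(\mathbb E[Z\,\mathbf 1\{t_i>\delta\}]+D^-_\delta\big).$$

Conditioned on $t_i\le\delta$, the pair $(a_{-i},t_{-i})$ is generated by a blind policy for $N\setminus\{i\}$, obtained by averaging over $t_i$. Since $\Lambda\ge\Lambda_{-i}$, we have $\mathbb E[Z\mid t_i\le\delta]\le W_{-i}$. Therefore

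$$\mathbb E[Z\,\mathbf 1\{t_i>\delta\}]\ge W-B_i-(1-e^{-\delta})W_{-i}.$$

The last two displays give $(1-e^{-\delta})p_i\ge D^-_\delta$. Dividing by $\delta$ and letting $\delta\to0$ yields $p_i\ge D$.

*Upper bound.* Define a policy $\pi^2$ as follows. If $t_i>\delta$, use $\pi(t-\delta e_i)$. If $t_i\le\delta$, draw $a_{-i}$ from an optimal blind policy for $N\setminus\{i\}$. In this case draw $a_i$ independently, from the distribution that $\pi$ gives it at $t_{-i}$.

The distribution of $a_i$ is the same function of $t_{-i}$ in both cases. For $j\ne i$, neither the choice of case nor the distribution of $a_j$ within a case depends on $t_j$. So $\pi^2$ is blind.

Let $K=\max_\sigma c_i(\sigma)$. When $t_i\le\delta$ we have $\Lambda\le\Lambda_{-i}+K\delta$. Thus

$$W\ge\operatorname{val}(\pi^2)\ge B_i+e^{-\delta}(W-B_i-D^+_\delta)+(1-e^{-\delta})(W_{-i}-K\delta).$$

This rearranges to $(1-e^{-\delta})(p_i-K\delta)\le e^{-\delta}D^+_\delta$. In the limit, $p_i\le D$. □

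## 4. General cost functions

### 4.1. The potential

A first attempt is $\Lambda(a,t)=h_a(t)$, whose gradient lies in $P(a)$. However, a large group that is cheap to serve contains clocks of order $\log n$. It can attract the whole gradient and leave an expensive group paying nothing. Capping the clocks prevents this, but a capped clock has zero derivative. We therefore average over the cap. Set

$$\lambda=\ln2,\qquad T=2\ln(4k),\qquad L=\ln(T/\lambda),$$

and write $t\wedge\tau$ for the vector with entries $\min(t_i,\tau)$. Define

$$\Lambda(a,t)=\frac1{2L}\int_\lambda^T h_a(t\wedge\tau)\,\frac{d\tau}{\tau}. \tag{2}$$

By Lemma 1(i) and (ii), this is a potential.

**Lemma 5.** *For every $a$ and almost every $t$, the vector $x=\nabla\Lambda(a,t)$ lies in $\frac12P(a)$ and satisfies*

$$x(N)\ge\frac1{2L}\left(\frac{h_a(t\wedge\lambda)}{\lambda}-\frac{h_a(t\wedge T)}{T}\right).$$

**Proof.** The function $g(t,\tau)=h_a(t\wedge\tau)$ is Lipschitz. By the theorems of Rademacher and Fubini, for almost every $t$ it is differentiable at $(t,\tau)$ for almost every $\tau$. Take such a point with positive coordinates and with $\tau$ different from every $t_i$.

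Let $y\in P(a)$ attain $h_a(t\wedge\tau)$. The function $(t',\tau')\mapsto y\cdot(t'\wedge\tau')$ is at most $g$, equals $g$ at $(t,\tau)$, and is linear near that point. So the two have the same derivatives there:

$$y^\tau_i:=\partial_ig=y_i\,\mathbf 1\{t_i<\tau\},\qquad \partial_\tau g=\sum_{i:\,t_i>\tau}y_i.$$

In particular $y^\tau\in P(a)$. Bounded convergence gives $x=\frac1{2L}\int_\lambda^Ty^\tau\,d\tau/\tau$, and so $x\in\frac12P(a)$ by convexity.

Moreover, $g=\sum_iy_i^\tau t_i+\tau\,\partial_\tau g\le\tau\,y^\tau(N)+\tau\,\partial_\tau g$. Equivalently,

$$\frac{y^\tau(N)}{\tau}\ge-\,\partial_\tau\!\left(\frac g\tau\right).$$

The function $g/\tau$ is Lipschitz in $\tau$ on $[\lambda,T]$. Integrating proves the inequality. □

Let $(a,t)$ be generated by an optimal blind policy for (2), and put

$$R=\sum_ip_i,\qquad \Phi=\mathbb E\,h_a(t\wedge\lambda)/\lambda.$$

**Lemma 6.** *$R\ge\Phi/(4L)$.*

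**Proof.** Let $M=\sum_i\mathbb E\,c_i(a_i)$. Recall that $a_i$ is independent of $t_i$, and note that $\mathbb E\min(t_i,\lambda)=1/2$. Lemma 1(iv) with $w=t\wedge\lambda$ gives $M/2\le k\lambda\Phi$.

Let $s=\ln k$, so that $s\ge\lambda$. Coordinatewise, $t\le(s/\lambda)(t\wedge\lambda)+(t-s)_+$. By Lemma 1(i),

$$h_a(t)\le\frac s\lambda\,h_a(t\wedge\lambda)+\sum_ic_i(a_i)(t_i-s)_+.$$

Using independence again, together with $\mathbb E(t_i-s)_+=1/k$, we get

$$\mathbb E\,h_a(t\wedge T)\le\mathbb E\,h_a(t)\le s\Phi+M/k\le(s+2\lambda)\Phi=T\Phi/2.$$

Theorem 4 and Lemma 5 now give $R\ge(\Phi-\Phi/2)/(2L)$. □

### 4.2. The mechanism

We cannot simply output $a$ with the charges $\nabla\Lambda(a,t)$. The allocation may serve many bidders with tiny clocks, whose cost is not reflected in $\Phi$. Incentives, however, depend only on each bidder's own distribution of options and her expected charge. We keep these and change the correlation between bidders.

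Let $\nu_i$ be the distribution of $a_i$. The next lemma produces a cheap allocation with these marginals.

**Lemma 7.** *There is a random allocation $z$ such that each $z_i$ has distribution $\nu_i$, and $\mathbb E\,h(z)\le2\Phi$.*

**Proof.** Take independent uniform variables $U_i\in(0,1)$, and set $t_i=-\ln U_i$ and $t_i'=-\ln(1-U_i)$. Each of $t$ and $t'$ is a vector of clocks. Draw $a$ from $\pi(t)$ and $a'$ from $\pi(t')$.

Let $S=\{i:t_i\ge\lambda\}$. Its complement is $\{i:t'_i>\lambda\}$. Let $z$ agree with $a$ on $S$ and with $a'$ elsewhere. By blindness, $\Pr[z_i=\sigma]=\nu_i(\sigma)/2+\nu_i(\sigma)/2$. By Lemma 1,

$$h(z)\le h_a(\mathbf 1_S)+h_{a'}(\mathbf 1_{N\setminus S})\le\frac{h_a(t\wedge\lambda)}\lambda+\frac{h_{a'}(t'\wedge\lambda)}\lambda.$$

Each term on the right has expectation $\Phi$. □

To collect the charges within the core, we group the bidders by how well they cover their own cost, much as the greedy algorithm does.

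**Lemma 8.** *Given $a$ and $x\in\frac12P(a)$, there are a random set $Q\subseteq N$ and a random vector $\hat x\in P(a_Q)$ such that*

$$\mathbb E\,\hat x=x,\qquad \Pr[i\in Q]\le\tfrac12\ \text{ for all }i,\qquad \mathbb E\,h(a_Q)\le2x(N).$$

**Proof.** Let $N_1=N$. For $j=1,2,\dots$, choose, by a fixed rule, a maximal family of disjoint sets $X\subseteq N_j$ with $x(X)>2^{-j-1}C(a_X)$. Let $Q_j$ be their union, and let $N_{j+1}=N_j\setminus Q_j$. Then

$$x(S)\le2^{-j}C(a_S)\qquad\text{for all }S\subseteq N_j. \tag{3}$$

For $j=1$ this is the hypothesis, and for $j>1$ it follows from maximality at the previous step. Applying (3) to singletons shows that each $i$ with $x_i>0$ belongs to some $Q_j$.

Choose $j\ge1$ with probability $2^{-j}$. Let $Q=Q_j$, and let $\hat x$ equal $2^jx$ on $Q$ and zero elsewhere. Then $\hat x\in P(a_Q)$ by (3). Since the $Q_j$ are disjoint, $\mathbb E\,\hat x=x$ and $\Pr[i\in Q]\le1/2$. Finally, $h(a_{Q_j})\le\sum_XC(a_X)\le2^{j+1}x(Q_j)$, where the sum is over the $j$th family. Averaging over $j$ completes the proof. □

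Apply Lemma 8 to the random pair $(a,\nabla\Lambda(a,t))$, as Lemma 5 permits. For $\sigma$ in the support of $\nu_i$, define

$$f_i(\sigma)=\frac{\Pr[i\notin Q\mid a_i=\sigma]}{\Pr[i\notin Q]}.$$

The numerator and denominator both lie in $[\frac12,1]$, so any two values of $f_i$ differ by at most 1. The mean of $f_i$ under $\nu_i$ is 1.

**Algorithm 1** (*Mechanism for general cost functions*).

**Input:** The cost function and the bids.
**Output:** An allocation $a^*$ and charges $x^*$.

1. Take an optimal blind policy $\pi$ for the potential (2), and generate $(a,t)$ from it.
2. Draw $(Q,\hat x)$ by Lemma 8, with $x=\nabla\Lambda(a,t)$.
3. Draw $z$ and $z'$ by Lemma 7, independently of each other and of steps 1 and 2.
4. For $i\in Q$, set $a_i^*=a_i$. For $i\notin Q$, set $a_i^*=z_i$ with probability $\frac12\big(1+f_i(z_i)-f_i(z_i')\big)$, and $a_i^*=z_i'$ otherwise.
5. Charge according to one of two rules, fixed in advance:
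   - *Rule I:* $x^*=\hat x$.
   - *Rule II:* $x_i^*=p_i\,b_i(a_i^*)/B_i$, or $0$ if $B_i=0$.

Rule II is the usual rescaling of expected payments [18].

**Lemma 9.** *Under either rule, Algorithm 1 realizes the potential (2).*

**Proof.** Condition on $i\notin Q$. Since $f_i$ has mean 1, the probability that $z_i=\sigma$ and $z_i$ is chosen is $\nu_i(\sigma)f_i(\sigma)/2$. The same holds for $z_i'$. Hence

$$\Pr[a_i^*=\sigma,\ i\notin Q]=\Pr[i\notin Q]\,\nu_i(\sigma)f_i(\sigma)=\Pr[a_i=\sigma,\ i\notin Q].$$

As $a_i^*=a_i$ when $i\in Q$, the option $a_i^*$ has distribution $\nu_i$.

Under Rule I, $\mathbb E\,x_i^*=\mathbb E\,\partial_i\Lambda(a,t)=p_i$ by Theorem 4. Under Rule II the equality is immediate when $B_i>0$. When $B_i=0$ it follows from $0\le p_i\le B_i$. □

We can now prove the main result.

**Theorem 10.** *Let $C$ be a monotone cost function with finite core gap $\rho$ and sharing ratio $k\le\max(n,2)$. Algorithm 1 is strategyproof in expectation and satisfies NPT, CS and $\alpha$-cost recovery, with*

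$$\alpha=\rho\,\big(2+16\ln(2\log_2(4k))\big)=O(\rho\log\log n).$$

*Under Rule I it satisfies the core with probability one and VP in expectation. Under Rule II it satisfies VP with probability one and the core in expectation. Under both rules, a bidder who receives nothing pays nothing, and*

$$\mathbb E\sum_ib_i(a_i^*)\ \ge\ \max_{a\in\mathcal A}\Big(\sum_ib_i(a_i)-\ln(4k)\,C(a)\Big). \tag{4}$$

**Proof.** Lemmas 3 and 9 give strategyproofness, CS, and VP in expectation. Theorem 4 gives $p_i\ge0$, so both rules satisfy NPT.

We have $a_Q^*=a_Q$. By Lemma 1(ii), $\hat x\in P(a_Q^*)\subseteq P(a^*)$. This is the core condition for Rule I, and it forces $\hat x_i=0$ when $a_i^*=0$. Rule II has the same allocation and the same expected charges, so it satisfies the core in expectation. It satisfies VP because $p_i\le B_i$.

Every coordinate of $a^*$ comes from $a_Q$, $z$ or $z'$. By Lemmas 1(iii), 8, 7 and 6,

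$$\mathbb E\,C(a^*)\le\rho\,\mathbb E\,h(a^*)\le\rho\,(2R+4\Phi)\le\rho\,(2+16L)\,R.$$

Here $R=\mathbb E\,x^*(N)$ and $L=\ln(2\log_2(4k))$.

Finally, the left side of (4) is at least $W$, since $\Lambda\ge0$. A constant policy is blind, and $\Lambda(a,t)\le\frac T2h(a)\le\ln(4k)\,C(a)$. This proves (4). □

By Lemma 2, no mechanism with these properties can improve $\alpha$ by more than a factor $O(\log\log n)$, on any cost function.

### 4.3. Covering games

Let $E$ be a finite set of resources with nonnegative costs. Suppose that option $\sigma$ of bidder $i$ is described by a nonempty polytope $K_i(\sigma)\subseteq[0,1]^E$ that is upward closed within the cube, with $K_i(0)=[0,1]^E$. Let $C(a)$ be the least cost of a 0/1 vector in $\bigcap_iK_i(a_i)$, and let $\mathrm{LP}(a)$ be the least cost of any vector there.

The following standard argument shows that $h(a)\ge\mathrm{LP}(a)$. By duality, $h(a)=\sum_S\mu_SC(a_S)$ for some $\mu\ge0$ with $\sum_{S\ni i}\mu_S\ge1$ for all $i$. Let $\xi^S$ be an optimal 0/1 vector for $a_S$, and let $\xi=\min(\mathbf 1,\sum_S\mu_S\xi^S)$. For each $i$, the vector $\xi$ dominates a convex combination of the $\xi^S$ with $S\ni i$, so it lies in $K_i(a_i)$. Its cost is at most $h(a)$.

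Thus $\rho$ is at most the worst integrality gap $\gamma$ over all allocations. For survivable network design, the cut relaxation has $\gamma\le2$ by the theorem of Jain [16].

**Corollary 11.** *The guarantees of Theorem 10 hold with $\alpha=O(\gamma\log\log n)$ for set cover and set multicover games. They hold with $\alpha=O(\log\log n)$ for undirected survivable network design, where each bidder bids for feasible levels of edge connectivity between her two terminals. Marginal utilities need not be decreasing.*

## 5. Submodular cost functions

When the cost is submodular, the caps and the change of correlation are both unnecessary.

**Corollary 12.** *Let $C$ be monotone, and let $S\mapsto C(a_S)$ be submodular for every $a$. There is a mechanism that is strategyproof in expectation, satisfies VP in expectation, and with probability one satisfies NPT, CS, the core and $x^*(N)=C(a^*)$.*

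**Proof.** Use the potential $\Lambda(a,t)=h_a(t)$. Generate $(a,t)$ from an optimal blind policy, output $a$, and charge $\nabla\Lambda(a,t)$. By Theorem 4 this realizes $\Lambda$, so Lemma 3 applies.

Almost surely $t>0$ and the gradient is the maximizer of $y\cdot t$ over $P(a)$. It is therefore a maximal vector of $P(a)$. This polytope is a polymatroid, and all its maximal vectors have sum $C(a)$ [9]. □

## 6. A lower bound for VCG-based mechanisms

In this section the game is binary, and we identify an allocation with the set it serves.

**Definition 5.** An *unweighted VCG-based* mechanism has a collection of plans that does not depend on the bids. A plan consists of a lottery over served sets and a real offset $H$. Let $q_i$ be the probability that the lottery serves $i$. The mechanism selects a plan maximizing $\sum_ib_iq_i-H$. If $G(b)$ denotes the maximum, the expected charge to bidder $i$ is

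$$G(0,b_{-i})-G(b)+b_iq_i. \tag{5}$$

The mechanism of Ref. [7] has this form, and so does Algorithm 1. In our case each blind policy is a plan, with the lottery produced by steps 1–4 and the offset $\mathbb E\Lambda(a,t)$. Also $G(0,b_{-i})=W_{-i}$, because $\Lambda\ge\Lambda_{-i}$ with equality when $a_i=0$.

**Theorem 13.** *For infinitely many $n$ there is a set cover game with unit costs, $n$ bidders and $\rho=1$ that has the following property. Every unweighted VCG-based mechanism that satisfies CS, the core in expectation and $\alpha$-cost recovery has*

$$\alpha\ge(\log_2\log_2n-1)/18.$$

**Proof.** Fix $J\ge1$. The bidders form $J$ classes. Class $j$ consists of $m_j=2^{J-j}$ disjoint blocks, each with $s_j=2^{2^j}$ bidders. A set of the instance is the union of one block from each class. Hence

$$C(S)=\max_j\ \#\{\text{blocks of class }j\text{ that meet }S\}.$$

Given $S$, take a class attaining the maximum, and charge 1 to one member of $S$ in each of its blocks that meets $S$. This vector is in the core and has sum $C(S)$, so $\rho=1$. Also $n\le2^J2^{2^J}\le2^{2^{J+1}}$, so $J\ge\log_2\log_2n-1$.

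Let $\beta$ be a bid large enough to guarantee service to any bidder, and put $F(S)=\beta|S|-G(\beta\mathbf 1_S)$. By (5), at the bids $\beta\mathbf 1_S$ the expected charge is $\Delta_i(S)=F(S)-F(S\setminus\{i\})$ for $i\in S$, and zero for $i\notin S$. The core and cost recovery give

$$\sum_{i\in X}\Delta_i(S)\le C(X)\quad\text{for }X\subseteq S,\qquad\quad \sum_{i\in S}\Delta_i(S)\ge C(S)/\alpha. \tag{6}$$

Consider a continuous-time process $S_\theta$ that starts at $N$. In a nonempty state $S$, each member of a specified nonempty set $X(S)\subseteq S$ is deleted at rate 1. Put $X(\emptyset)=\emptyset$. Summing the expected decreases of $F$ gives

$$F(N)-F(\emptyset)=\mathbb E\int_0^\infty\sum_{i\in X(S_\theta)}\Delta_i(S_\theta)\,d\theta. \tag{7}$$

We evaluate this for two choices of $X$.

*First choice.* From each class that meets $S$, put into $X(S)$ the surviving members of its first surviving block. Then $C(X(S))\le1$, so by (6) the quantity (7) is at most the expected duration of the process.

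The time $Y_j$ needed to delete class $j$ is a sum of $m_j$ independent maxima of $s_j$ exponential variables. Each maximum has mean at most $\ln s_j+1$ and variance at most $\pi^2/6<2$. So $\mathbb EY_j\le2\cdot2^J$ and $\sum_j\operatorname{Var}Y_j\le2\cdot2^J$. Therefore

$$F(N)-F(\emptyset)\le\mathbb E\max_jY_j\le\max_j\mathbb EY_j+\Big(\sum_j\operatorname{Var}Y_j\Big)^{1/2}\le3\cdot2^J.$$

*Second choice.* Let $X(S)=S$. At any time $\theta\le\ln s_j$, a given block of class $j$ has a survivor with probability at least $1-(1-1/s_j)^{s_j}\ge1/2$. Thus $\mathbb E\,C(S_\theta)\ge m_j/2$ for $\theta\in(2^{j-1}\ln2,\,2^j\ln2]$. These intervals are disjoint, so (6) and (7) give

$$F(N)-F(\emptyset)\ge\frac1\alpha\sum_{j=1}^J\frac{m_j}2\,2^{j-1}\ln2=\frac{J\,2^J\ln2}{4\alpha}.$$

Comparing the two bounds, $\alpha\ge J\ln2/12\ge J/18$. □

For totally balanced games, Theorems 10 and 13 determine the best factor for unweighted VCG-based mechanisms up to a constant. We do not know whether some other mechanism achieves $O(\rho)$. Nor do we know whether the bound of Theorem 10 can be attained deterministically, or with the core and VP both holding in every outcome.

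## References

[1] M. Babaioff, R. Kleinberg, A. Slivkins, Truthful mechanisms with implicit payment computation, Journal of the ACM 62 (2015).

[2] Y. Bleischwitz, B. Monien, F. Schoppmann, To be or not to be (served), In Proc. WINE, 2007.

[3] Y. Bleischwitz, F. Schoppmann, Group-strategyproof cost sharing for metric fault tolerant facility location, In Proc. SAGT, 2008.

[4] X. Deng, T. Ibaraki, H. Nagamochi, Algorithmic aspects of the core of combinatorial optimization games, Mathematics of Operations Research 24 (1999).

[5] N.R. Devanur, M. Mihail, V.V. Vazirani, Strategyproof cost-sharing mechanisms for set cover and facility location games, Decision Support Systems 39 (2005) 11–22.

[6] S. Dobzinski, S. Dughmi, On the power of randomization in algorithmic mechanism design, In Proc. FOCS, 2009.

[7] S. Dobzinski, S. Ovadia, Combinatorial cost sharing, In Proc. ACM EC, 2017; arXiv:1704.08480.

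[8] P. Dütting, T. Kesselheim, B. Lucier, An O(log log m) prophet inequality for subadditive combinatorial auctions, In Proc. FOCS, 2020.

[9] J. Edmonds, Submodular functions, matroids, and certain polyhedra, In Combinatorial Structures and Their Applications, Gordon and Breach, 1970.

[10] U. Feige, On maximizing welfare when utility functions are subadditive, SIAM Journal on Computing 39 (2009).

[11] K. Georgiou, C. Swamy, Black-box reductions for cost-sharing mechanism design, Games and Economic Behavior 113 (2019).

[12] S. Gollapudi, K. Kollias, A. Shameli, Cost sharing in two-sided markets, arXiv:1809.02718.

[13] J.M. Hammersley, K.W. Morton, A new Monte Carlo technique: antithetic variates, Proceedings of the Cambridge Philosophical Society 52 (1956).

[14] S. Hart, A. Mas-Colell, Potential, value, and consistency, Econometrica 57 (1989).

[15] N. Immorlica, M. Mahdian, V.S. Mirrokni, Limitations of cross-monotonic cost-sharing schemes, ACM Transactions on Algorithms 4 (2008).

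[16] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001).

[17] A. Kalai, S. Vempala, Efficient algorithms for online decision problems, Journal of Computer and System Sciences 71 (2005).

[18] R. Lavi, C. Swamy, Truthful and near-optimal mechanism design via linear programming, Journal of the ACM 58 (2011).

[19] A. Mehta, T. Roughgarden, M. Sundararajan, Beyond Moulin mechanisms, Games and Economic Behavior 67 (2009).

[20] H. Moulin, S. Shenker, Strategyproof sharing of submodular costs: budget balance versus efficiency, Economic Theory 18 (2001) 511–533.
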